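# SADA Revisited: A Short Proof of Exact Recovery and a Corrected Scale Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SADA framework of Cai, Zhang and Hao learns a causal graph by splitting the variables recursively and merging the partial results. Its main correctness theorem says that the true graph is recovered whenever the independence tests and the basic solver are reliable. We prove this theorem, for the unmodified algorithm, by one short induction that needs no analysis of paths or separating sets. The same induction covers solvers that also report indirect causes. For those solvers exact recovery can fail, and one further test per edge restores it. We also show that the accompanying scale-reduction theorem is false as stated, and we prove a stronger bound for a deterministic replacement of the cut routine.

## 1 Introduction

Causal discovery becomes difficult when the variables are many and the samples are few. SADA [1, 2] addresses this by covering the variables with two overlapping subsets, solving each recursively, and merging the answers.

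Under reliable conditional independence tests, two guarantees are stated in [1]. Theorem 1 there says that the subproblems shrink. Theorem 2 there says that the output is exactly the true graph, and we take it as the main theorem. Its published proof treats completeness and correctness separately. The correctness half relies on the claim that the endpoints of a spurious edge can be separated by variables on a directed path between them. That claim is false in general.

Our starting point is that the claim is not needed. With a reliable solver, the merging step never has anything to delete. This gives the following results.

- **Exact recovery.** We prove the main theorem for the original algorithm and every outcome of its random choices (Theorem 2). The proof is a single paragraph and uses nothing from Section 4.1.
- **A second reading of reliability.** If a reliable solver may report a cause that acts through hidden variables, the main theorem is false (Proposition 2). One extra pass repairs it (Corollary 1).
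- **Scale reduction.** Theorem 1 of [1] is false (Proposition 1). With a different cut routine we obtain sides of size at least $\lfloor n/(d+2)\rfloor$ with certainty, where $d$ bounds the in-degree (Theorem 1). The claim in [1] was $n/(2d+2)$ with probability $1/2$.

Section 2 discusses earlier work and Section 3 describes the framework. Section 4 contains the proofs for reliable tests. Section 5 records what remains true when the tests err, and Section 6 concludes.

## 2 Related Work

Xie and Geng [3] decompose the learning problem along conditional independences. Li et al. [4] extend this approach to latent variables, and Shah et al. [5] use overlapping partitions of a superstructure. These works recover equivalence classes from weaker solvers, so their proofs must control separating sets or inducing paths. They concern other algorithms, and we know of no proof of SADA's theorem outside [1, 2]. The observation that every true edge lies inside some subproblem is already in the completeness argument of [1]. It is called edge covering in [5].

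It is known that SADA's subproblems can produce false edges [6, 7]. Li et al. [4, Appendix C.1] give an example with oracle tests and the PC algorithm as the solver. Our Proposition 2 is a four-variable instance of the same phenomenon, in which every edge the solver reports points from an ancestor to a descendant.

The repair in Corollary 1 is a standard idea. Pruning a supergraph by conditioning on candidate parents goes back to Verma and Pearl [8]. It is used in order-based learning [9] and in successors of SADA (see [7]).

Our cut routine uses the low-degree removal order of Matula and Beck [10]. Pairs of large vertex sets with no edges between them are studied in graph theory as bipartite holes [11]. We have not seen the failure of Theorem 1 of [1] noted before.

## 3 SADA Framework

### 3.1 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ variables. We identify graphs with their edge sets, and write $G[S]$ for the edges with both ends in $S$. As in [1], the distribution is Markov and faithful to $G$. We use two standard facts [12].

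- **(F1)** Adjacent variables are dependent given any set of other variables.
- **(F2)** Let $u\notin Z$. If $Z$ contains all parents of $v$, and $Z\cup\{u\}$ contains neither $v$ nor a descendant of $v$, then $u\perp v\mid Z$.

The first follows from faithfulness. The second is the local Markov property combined with weak union.

### 3.2 Framework

**Definition 1.** A *causal cut* of $S\subseteq V$ is a partition $(C,V_1,V_2)$ of $S$ such that $V_1,V_2$ are nonempty and no edge of $G$ joins them.

SADA takes a threshold $\theta$ and a basic solver $A$, which returns a directed graph $A(S)$ on any set $S$ of variables. A call on $S$ proceeds as follows.

1. If $|S|\le\theta$, or if the cut routine finds no cut, return $A(S)$. (The second stopping rule is from [1, Section 6.1].)
2. Otherwise let $(C,V_1,V_2)$ be the partition found, and call SADA on $V_1\cup C$ and on $V_2\cup C$.
3. Merge the two results and return the merged graph.

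Both subproblems are proper subsets of $S$, so the recursion terminates.

### 3.3 Finding Causal Cut

The greedy routine [1, Algorithm 2] picks two random *seeds* $u,v$ that test independent given some set. It starts with $V_1=\{u\}$, $V_2=\{v\}$, and a smallest such set as $C$. It then scans the remaining variables and places each variable $w$ by the first rule that applies:

1. If $w$ tests independent of each member of $V_1$, each time given some subset of $C$, put $w$ in $V_2$.
2. If the same holds for each member of $V_2$, put $w$ in $V_1$.
3. Otherwise put $w$ in $C$.

A second scan applies rules 1 and 2 to each $w\in C$, with conditioning sets inside $C\setminus\{w\}$. Among $k$ trials, one maximizing $\min\{|V_1|,|V_2|\}$ is returned.

Whenever a variable enters one side, it has been tested against everything then on the other side. Hence the result has the following property.

- **(P)** Every pair in $V_1\times V_2$ has been declared independent by some test.

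### 3.4 Merging Partial Results

The merge [1, Algorithm 3] forms the union of the two partial results and then deletes edges in two passes.

- *Conflict removal* deletes an edge only if it lies on a directed cycle. Significance scores decide which edge goes.
- *Redundancy removal* deletes $u\to v$ only if there is a longer directed path from $u$ to $v$ and a test declares $u,v$ independent given some of its intermediate variables.

## 4 Analysis under Reliable Conditional Independence Test

Throughout this section we make the first assumption of [1].

**Assumption 1.** Every conditional independence test gives the correct answer.

### 4.1 Effectiveness on Scale Reduction

Suppose that every variable has at most $d\ge1$ parents. Theorem 1 of [1] asserts that the greedy routine, with $k=(2d+2)^2$, achieves $\min\{|V_1|,|V_2|\}\ge n/(2d+2)$ with probability at least $1/2$.

**Proposition 1.** *In every trial of the greedy routine, $V_1$ stays inside the connected component of $G$ containing the seed $u$.*

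*Proof.* This holds initially. While it holds, any variable outside that component is marginally independent of every member of $V_1$. In either scan, rule 1 therefore applies to it, and it does not enter $V_1$. ∎

If $G$ consists of $n/2$ disjoint edges, then $d=1$ and $|V_1|\le2$ in every trial. For $n\ge10$ the claimed bound $n/4$ thus fails with probability one, whatever $k$ is. Appendix A shows that changing the priority between rules 1 and 2 does not suffice, so we replace the routine.

Two variables are nonadjacent exactly when they are independent given some set of at most $d$ other variables of $V$. One direction is (F1). For the other, apply (F2) to the parents of whichever variable comes later in a topological order. The tests therefore determine adjacency.

**Peeling routine.** Given $S$, let $m=\lfloor |S|/(d+2)\rfloor$ and $R=S$.

1. Repeat $m$ times: remove from $R$ a variable with at most $d$ neighbours in $R$.
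2. Let $V_1$ be the removed variables, $C$ their neighbours in the final $R$, and $V_2=R\setminus C$.

**Theorem 1.** *If every variable has at most $d$ parents and $|S|\ge d+2$, the peeling routine returns a causal cut of $S$ with*
$$\min\{|V_1|,|V_2|\}\ \ge\ \left\lfloor \frac{|S|}{d+2}\right\rfloor .$$

*Proof.* The last variable of $R$ in a topological order has no child in $R$, so a removal is always possible. Each removed variable contributes at most $d$ members to $C$. Hence $|V_1|=m$ and $|V_2|\ge |S|-(d+1)m\ge m$. By the choice of $C$, no edge joins $V_1$ to $V_2$. ∎

This meets the bound $|S|/(2d+2)$ claimed in [1] for every size $|S|\ge d+2$ except $2d+3$. For $|S|\le2d+2$ it suffices that $m\ge1$. For $|S|\ge2d+4$ we have $m\ge2$, so $|S|\le(d+2)m+d+1\le(2d+2)m$. Appendix B attains the bound at the remaining size. For $|S|\le d+1$ a cut need not exist, because $G[S]$ may be complete.

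Theorem 1 applies at every level of the recursion, so with $\theta\ge d+1$ the solver only receives sets of size at most $\theta$. The routine also has property (P). Its price is that it determines all adjacencies, using $O(n^{d+2})$ tests in total, with conditioning sets drawn from all of $V$.

### 4.2 Recall and Precision on Result Causal Edges

The second assumption of [1] asks the solver to return the correct causal edges on every variable set, even in the presence of hidden confounders. In symbols, it reads as follows.

**Assumption 2.** $A(S)=G[S]$ for every $S\subseteq V$.

Part (a) below is the main theorem of [1]. Part (b) costs no extra work.

**Theorem 2.** *Run SADA under Assumption 1 with the greedy routine, or with any cut routine having property (P).*

*(a) Under Assumption 2, the output is $G$.*

*(b) More generally, let $K$ be a DAG such that $G[S]\subseteq A(S)\subseteq K$ for all $S$. Then the output $H$ satisfies $G\subseteq H\subseteq K$.*

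*Proof.* Part (a) is the case $K=G$ of (b). We show by induction on $|S|$ that a call on $S$ returns a graph containing $G[S]$ and contained in $K$. If the call returns $A(S)$, this is the hypothesis. Otherwise, by (F1), no test declares the ends of an edge of $G$ independent. So by (P), each edge of $G[S]$ lies within $V_1\cup C$ or within $V_2\cup C$. By induction, the union of the two partial results contains $G[S]$ and is contained in $K$. Conflict removal deletes nothing, since $K$ is acyclic. Redundancy removal deletes no edge of $G$, again by (F1). ∎

Recall and precision in part (a) are thus both one. No sparsity is needed, and the threshold, the number of trials and the significance scores are arbitrary.

Assumption 2 is strong, since it forbids the solver to report $u\to v$ when the influence passes only through hidden variables. The proof in [1] also considers edges that are correct for a subproblem but absent from $G$, which suggests a second reading. Call a solver *marginally reliable* if it reports $u\to v$ on $S$ exactly when $G$ has a directed path from $u$ to $v$ with no intermediate variable in $S$.

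**Proposition 2.** *With a marginally reliable solver, SADA can return a graph different from $G$.*

*Proof.* Let $G$ consist of $z\to u\to w\to v$ and $z\to v$, and let $\theta=3$. With positive probability every trial has seeds $z,w$, whose smallest separator is $\{u\}$. Both $u$ and $v$ are adjacent to both seeds, so the final cut set is $\{u,v\}$. The subproblems are $\{z,u,v\}$ and $\{u,w,v\}$.

On the first subproblem the solver reports the false edge $u\to v$. The union of the results is $G\cup\{u\to v\}$, which is acyclic. Redundancy removal tests $u,v$ given at most the sets $\emptyset$ and $\{w\}$. The path $u\leftarrow z\to v$ is open given either set, so by faithfulness the false edge survives. ∎

Here the only separator of $u$ and $v$ is $\{z,w\}$, and $z$ lies on no directed path from $u$ to $v$. This refutes the claim about directed paths used in [1]. Part (b) of Theorem 2 leads to a repair.

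**Corollary 1.** *Under the hypotheses of Theorem 2(b), let $H$ be the output. Simultaneously delete each edge $u\to v$ of $H$ for which $u\perp v\mid Z$, where $Z$ is the set of other parents of $v$ in $H$. The result is $G$. In particular, this holds for a marginally reliable solver.*

*Proof.* By Theorem 2(b), $H$ is a DAG containing $G$. The edges of $G$ survive by (F1). If $u\to v$ is not in $G$, then $Z$ contains all parents of $v$ in $G$. No member of $Z\cup\{u\}$ is a descendant of $v$ in $H$, hence none is in $G$. By (F2) the edge is deleted. For a marginally reliable solver, take $K$ to be the transitive closure of $G$. ∎

## 5 Analysis under Vulnerable Conditional Independence Test

The induction in Theorem 2 uses only one kind of correct answer, so it also identifies which test errors matter.

**Corollary 2.** *Keep Assumption 2 and property (P), but allow the tests to answer arbitrarily. Let $F$ be the set of edges of $G$ whose ends are declared independent at least once during the run. Then the output $H$ satisfies $G\setminus F\subseteq H\subseteq G$.*

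*Proof.* Repeat the induction of Theorem 2 with lower graph $G\setminus F$ and upper graph $K=G$. The definition of $F$ replaces both uses of (F1). ∎

A test that wrongly reports dependence therefore never harms accuracy when the solver is reliable. Theorems 3 and 4 of [1] concern a different setting, a probabilistic model in which the solver also errs. We make no claim about them.

## 6 Conclusion

SADA's exact recovery theorem follows from one invariant: each call returns a graph lying between the true induced subgraph and a fixed DAG. With a reliable solver this graph is the induced subgraph itself. With a solver that also reports indirect causes, one final test per edge removes the surplus. The published scale guarantee does not hold for the greedy routine, but peeling gives a stronger one. It would be useful to obtain that guarantee without first determining all adjacencies.

## References

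[1] R. Cai, Z. Zhang and Z. Hao. SADA: A general framework to support robust causation discovery with theoretical guarantee. arXiv:1707.01283, 2017.

[2] R. Cai, Z. Zhang and Z. Hao. SADA: A general framework to support robust causation discovery. *ICML*, PMLR 28(2):208–216, 2013.

[3] X. Xie and Z. Geng. A recursive method for structural learning of directed acyclic graphs. *JMLR* 9:459–483, 2008.

[4] Z. Li, F. Xie, S. Nie, X. Guo, R. Wang and H. Zhang. Divide-and-conquer causal structure learning in the possible presence of latent variables. arXiv:2605.10651, 2026.

[5] A. Shah, A. DePavia, N. Hudson, I. Foster and R. Stevens. Causal discovery over high-dimensional structured hypothesis spaces with causal graph partitioning. arXiv:2406.06348, 2024.

[6] M. Cai and H. Hara. Learning causal graphs using variable grouping according to ancestral relationship. arXiv:2403.14125, 2024.

[7] M. M. Rahman et al. Accelerating recursive partition-based causal structure learning. arXiv:2102.11545, 2021.

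[8] T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. *UAI*, 1988.

[9] P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics* 42:2526–2556, 2014.

[10] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM* 30:417–427, 1983.

[11] M. Axenovich, J.-S. Sereni, R. Snyder and L. Weber. Bipartite independence number in graphs with bounded maximum degree. arXiv:2002.10930, 2020.

[12] J. Pearl. *Causality: Models, Reasoning, and Inference*, 2nd edition. Cambridge University Press, 2009.

## Appendix A: Other Priorities in the Greedy Routine

Take $t$ roots and, for each set of four roots, one childless variable with exactly those parents. Then $d=4$ and $n=t+\binom t4$. The scan order is not specified in [1], so let the roots be scanned first.

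The smallest separator of any two seeds is their set of common parents. These must be conditioned on, and every other path between the seeds contains a childless collider.

All but at most eight roots are neither seeds nor parents of seeds. Each such root is marginally independent of both seeds and of all other roots, so it satisfies both rule 1 and rule 2. However the choice between the rules is made, one side receives at least $t/2-4$ roots. The other side contains no child of those roots, so its size is at most
$$t+\binom{\lfloor t/2\rfloor+4}{4}=\Big(\frac1{16}+o(1)\Big)n .$$
For large $t$ this is below $n/10=n/(2d+2)$.

## Appendix B: The Size $2d+3$

Let $|S|=2d+3$. We show that some causal cut has two variables on each side, which meets the bound $|S|/(2d+2)$. It can then be found by trying all choices of four variables.

Let $x,y$ be the last two variables of $S$ in a topological order, and let $T=S\setminus\{x,y\}$. Each of $x,y$ has at most $d$ neighbours in $T$. If two members of $T$ are adjacent to neither, take them as one side and $\{x,y\}$ as the other.

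Otherwise $T$ is a disjoint union $X\cup Y\cup\{t\}$, where $X$ and $Y$ are the neighbours in $T$ of $x$ and $y$, and $|X|=|Y|=d$. The later of $x,y$ already has $d$ parents in $T$, so $x$ and $y$ are nonadjacent.

The last variable of $T$ has at most $d$ neighbours in $T$. If all pairs from different parts among $X,Y,\{t\}$ were adjacent, it would have at least $d+1$. So some such pair $p,q$ is nonadjacent, and we may label it so that $p\in X\cup\{t\}$ and $q\in Y\cup\{t\}$. Then no edge joins $\{x,p\}$ to $\{y,q\}$. ∎
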